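# Hierarchical composition models with omitted covariates: minimax rates for the working regression of a screening test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable screening regresses the response on a few predictors and leaves the others out. Its neural network theory assumes that this working regression is a hierarchical composition of smooth functions. We ask what happens if only the full regression has that structure. The structure can be lost, and we find the minimax rate that replaces the usual one, up to logarithmic factors. We treat a sparse full regression, and one that depends arbitrarily on the omitted covariates. The second case gives the entropy exponent of the convex hull of a hierarchical composition model. One penalized ReLU network attains both rates without knowing the model. Omitting covariates can cost a power of the sample size. Nevertheless, if the full regression can be estimated faster than $n^{-1/4}$, as the screening test requires, then so can the working regression, with a polynomial margin.

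## 1 Introduction

### 1.1 Background

Conditional screening asks, one predictor at a time, whether $X_j$ helps to explain $Y$ once some common variables are accounted for. Fan, Wang and Zhao (2024), henceforth FWZ, condition on latent factors $F\in\mathbb R^r$. Their test rests on a deep network estimator of the *working regression*
$$m_0(F,X_j)=\mathbb E[Y\mid F,X_j].$$
Their Assumption 3.2 places $m_0$ in a hierarchical composition model, that is, a tree of $\beta$-smooth functions of $p$ variables. The estimation rate is then $n^{-\kappa/(2\kappa+1)}$, where $\kappa=\min\beta/p$ (Schmidt-Hieber, 2020; Kohler and Langer, 2021). At a fixed bandwidth their limit theorem needs $\kappa>1/2$.

Compositional structure is a hypothesis about the mechanism that produces $Y$. Its natural home is the *full regression* $\mathbb E[Y\mid F,X]$, where Fan and Gu (2024) put it. The working regression averages the full one over the omitted covariates, and an average of compositions need not be a composition of the same kind. How well, then, can $m_0$ be estimated? The question arises whenever regression noise stands for unrecorded variables, and we know of no earlier answer. Work on compositional generators, such as Chen, Guo and Shen (2026), prescribes the law of the latent input. Here that law is unknown, and this is the source of the loss.

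The closest results concern convex hulls and go back to Maurey's sampling argument (Pisier, 1981; Barron, 1993; Makovoz, 1996). If a subset of a Hilbert space has entropy numbers $O(N^{-\kappa})$, its hull has exponent at least $\min(\kappa,1/2)$, and this is optimal for general sets (Carl, Kyrezi and Pajor, 1999). That bound improves on $n^{-1/4}$ by logarithms at most.

Siegel and Xu (2024) obtain the exponent $1/2+\beta/s$ for a fixed dictionary that depends $\beta$-smoothly on $s$ parameters. They match it for ReLU$^k$ ridge functions. Combined with a net for the full regression, their theorem gives the entropy upper bound behind our first rate when $s\le r+1$ and the tree is deep. It deteriorates as $s$ grows, and it does not cover infinite-dimensional dictionaries. Nor does it give a network of optimal size, since each dictionary element is itself expensive to compute.

### 1.2 Our method and contribution

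1) For a sparse full regression we find the minimax exponent at every depth and for every number $s$ of omitted active covariates. The loss stops growing once $s$ reaches $r+1$.

2) For sufficiently deep models we find the exponent when nothing is assumed about the dependence on the omitted covariates. It can be determined by two nodes jointly, rather than by a hardest node.

3) We show that a network with a sparsity penalty attains both rates. It needs no weight sharing, because it can evaluate one function at $N$ points for about the cost of one evaluation plus $N$.

4) We deduce that the composition assumption is not inherited, and that networks sized for the full regression can be too small for the working one. A split-sample version of the FWZ test still has its null limit.

### 1.3 Notation, conventions, and organization

Put $D=r+1$ and $\Omega=[-1,1]^D$. The composition model $\mathcal H(k,l,\mathcal P,C_{\mathcal H})$ on $\mathbb R^k$, with depth $l$, is recalled in Section A.1. The set $\mathcal P\subset[1,\infty)\times\mathbb N$ is finite, and
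$$\kappa=\min_{(\beta,p)\in\mathcal P}\beta/p,\qquad \bar p=\max_{(\beta,p)\in\mathcal P}p .$$
We assume $\bar p\le D$. Constants may depend on $D,l,\mathcal P,C_{\mathcal H}$ and the fixed quantities in Section 2. They never depend on the number $d$ of covariates. The symbol $\widetilde O$ also hides a power of the logarithm of the variable at hand.

Section 2 gives the models and the estimator, Section 3 the results, and Section 4 examples. Section 5 concludes. The proofs are in Sections A–C.

## 2 Working regression and estimator

### 2.1 Two models for the full regression

Write $Z=(F,X_j)$ for the retained variables and $X_{-j}$ for the omitted ones.

**Assumption 2.1 (Data generating process).** We have $Z\in\Omega$ and
$$Y=m^*(Z,X_{-j})+\epsilon^*,\qquad X_{-j}=AZ+U .$$
The vector $U$ is centered and independent of $Z$. The entries of $U$ and of the unknown matrix $A$ lie in $[-1,1]$. The noise satisfies $\mathbb E[e^{t\epsilon^*}\mid F,X]\le e^{t^2/2}$ for all $t$.

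The laws of $Z$ and $U$ are otherwise arbitrary. In a factor model $X=BF+u$, the independence holds if $u$ is independent of $F$ and $u_{-j}$ is a multiple of $u_j$ plus a vector independent of $u_j$. Some such condition is needed. If only $\mathbb E[U\mid Z]=0$ is assumed, a quadratic $m^*$ turns $m_0$ into an arbitrary conditional variance.

Define the sections $h_u(z)=m^*(z,Az+u)$, so that $m_0=\mathbb E\,h_U$.

**Assumption 2.2 (Function class).** One of the following holds.

* *Sparse model.* $m^*\in\mathcal H(r+d,l,\mathcal P,C_{\mathcal H})$, and at most $s\ge1$ distinct coordinates of $X_{-j}$ occur in its tree.
* *Mixture model.* $h_u\in\mathcal H(D,l,\mathcal P,C_{\mathcal H})$ for every $u$.

In the mixture model all $d$ covariates may be active, and $h_u$ need only be measurable in $u$.

### 2.2 A penalized network on the diversified factors

As in FWZ, we observe a proxy $\widetilde F$ of fixed dimension, computed from $X$. Put $\widetilde Z=(\widetilde F,X_j)$ and $\eta(\widetilde Z)=\mathbb E[Y\mid\widetilde Z]$.

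**Assumption 2.3 (Factor proxy).** $\widetilde Z$ is bounded. For some matrix $\Gamma$ with bounded entries,
$$\mathbb E\|\Gamma\widetilde F-F\|^2\le\delta_{\rm f}^2,\qquad \mathbb E\{\eta(\widetilde Z)-m_0(Z)\}^2\le\delta_{\rm f}^2 .$$

Up to constants, these bounds hold under Assumptions 3.3 and A.2 of FWZ. We also allow observed factors, with $\widetilde F=F$ and $\delta_{\rm f}=0$.

Fix $M\ge C_{\mathcal H}$, and let $T_M$ denote truncation at $\pm M$. Let $\mathcal F_n$ consist of the truncated ReLU networks with at most $\log^4n$ layers, width at most $n$, and parameters in $[-n,n]$. Let $\|g\|_0$ count the nonzero parameters. From $n$ independent observations we compute
$$\widehat g\in\arg\min_{g\in\mathcal F_n}\ \frac1n\sum_{i=1}^n\{Y_i-g(\widetilde Z_i)\}^2+\frac{\log^6n}{n}\|g\|_0 .\tag{2.1}$$
Sparsity penalties of this kind are standard (Ohn and Kim, 2022).

## 3 Theoretical properties of the estimator and the test

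### 3.1 Minimax rates

Define
$$\kappa_s=\min\Big\{\kappa,\ \frac12+\theta_s\Big\},\qquad \theta_s=\min_{(\beta,p)\in\mathcal P}\frac{\beta}{\min\{D,\ s,\ p\,\bar p^{\,l-1}\}},$$
$$\kappa_{\rm mix}=\min\Big\{\kappa,\ \frac12+\frac{\max(\tau,0)}{D}\Big\},\qquad \tau=\min_{(\beta,p)\in\mathcal P}\Big\{\beta-\frac12\max\Big(p,\frac1\kappa\Big)\Big\}.$$
Let $\kappa_*$ be $\kappa_s$ in the sparse model and $\kappa_{\rm mix}$ in the mixture model. Since every $\beta\ge1$, we have $\tau>0$ exactly when $\kappa>1/2$. Hence
$$\kappa_*=\kappa\ \text{ if }\kappa\le\tfrac12,\qquad \tfrac12<\kappa_*\le\kappa\ \text{ if }\kappa>\tfrac12 .\tag{3.1}$$

**Theorem 3.1 (Approximation).** Let Assumptions 2.1 and 2.2 hold. For every probability measure $P$ on $\Omega$ and every $N\ge2$, there is a ReLU network $g$ with $O(\log^3N)$ layers and $\widetilde O(N)$ nonzero parameters, all $O(1)$ in size, such that
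$$\|T_Mg-m_0\|_{L_2(P)}=\widetilde O(N^{-\kappa_*}).$$

**Theorem 3.2 (Upper bound).** Under Assumptions 2.1–2.3, the estimator (2.1) satisfies, at an independent test point,
$$\mathbb E\{\widehat g(\widetilde Z)-m_0(Z)\}^2\le\widetilde O\big(n^{-2\kappa_*/(2\kappa_*+1)}\big)+C\delta_{\rm f}^2 .$$

**Theorem 3.3 (Lower bound).** Let $d>D$, let $Z$ be uniform on $\Omega$, and let $\epsilon^*$ be an independent standard normal variable. In the mixture model suppose also that $\bar p^{\,l-2}>D$. For large $n$, every estimator $\widehat m$ based on $(Z_i,Y_i)_{i\le n}$ satisfies
$$\sup\ \mathbb E\|\widehat m-m_0\|_{L_2}^2\ \ge\ c\,n^{-2\kappa_*/(2\kappa_*+1)},$$
where the supremum runs over the model.

The proofs are in Sections C.1–C.3. Theorem 3.3 grants the estimator the true factors but withholds $X_{-j}$. It therefore measures the price of looking at one covariate at a time.

### 3.2 Consequences for the composition assumption

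**Corollary 3.4.** In the setting of Theorem 3.3 the following hold.

(a) The $L_2$ metric entropy at scale $\varepsilon$ of the set of working regressions lies between $c\varepsilon^{-1/\kappa_*}$ and $\widetilde O(\varepsilon^{-1/\kappa_*})$. In particular, $\kappa_{\rm mix}$ is the entropy exponent of the convex hull of $\mathcal H(D,l,\mathcal P,C_{\mathcal H})$.

(b) Every uniformly bounded class of pseudo-dimension $\widetilde O(n^{1/(2\kappa+1)})$ is at $L_2$ distance at least $n^{-\kappa_*/(2\kappa+1)}/\log^Cn$ from some working regression. This applies to the networks of FWZ sized according to $\kappa$.

(c) If $\kappa_s<\kappa$, one fixed sparse model has a working regression that lies in no composition model of index greater than $\kappa_s$, whatever its depth and radius.

In the sparse model, the loss is caused by dependence among the coordinates of $U$.

**Proposition 3.5.** Consider the sparse model with observed factors. Suppose the active coordinates of $U$ split into independent blocks of size at most $w\le s$. Then the minimax mean squared error is $n^{-2\kappa_w/(2\kappa_w+1)}$ up to logarithms. In particular, independent coordinates cause no loss, since $\kappa_1=\kappa$.

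The proofs are in Section C.4.

### 3.3 The conditional screening test

Let $\mathcal Dg$ be the kernel-smoothed derivative of $g$ in $x_j$ used by FWZ, at a fixed bandwidth and set to zero in the boundary region. We use only that $\mathcal D$ is linear, is bounded in the supremum norm, and annihilates functions that do not depend on $x_j$.

Suppose also that $\mathcal D$ has norm $O(1)$ on $L_2(\widetilde Z)$. The score $\alpha$ is then defined by $\mathbb E\,\mathcal Dg=\mathbb E\,\alpha g$ for all $g$. It depends only on the design. Let $\widehat\alpha$ estimate it from the sample used for $\widehat g$. Let $\mathbb P_n'$ average over a second, independent sample of size $n$. For fixed $t\ne0$ put
$$S_t=\mathbb P_n'\Big[\frac{e^{t\mathcal D\widehat g}-1}{t}+\widehat\alpha\,(Y-\widehat g)\Big],\qquad \widehat\sigma^2=\mathbb P_n'\big[\widehat\alpha^2(Y-\widehat g)^2\big].$$

**Proposition 3.6.** Let Assumptions 2.1–2.3 hold with $\kappa>1/2$ and $\delta_{\rm f}=o(n^{-1/2})$. Suppose $\alpha$ and $\widehat\alpha$ are uniformly bounded, $\|\widehat\alpha-\alpha\|_{L_2}=O_P(n^{-1/4})$, and $\mathbb E[\alpha^2(Y-\eta)^2]\ge c>0$. If $m_0$ does not depend on $x_j$ on $\Omega$, then $\sqrt n\,S_t/\widehat\sigma\to_dN(0,1)$.

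Given Theorem 3.2 and (3.1), the proof is the usual one-step argument (Chernozhukov et al., 2018); see Section C.5.

## 4 Examples

Take five factors, $\mathcal P=\{(2,1),(4,2)\}$ and $l\ge5$. This allows twice differentiable links joined by smooth binary operations, and $\kappa=2$.

| Model | $s=1$ | $s=2$ | $s=4$ | $s\ge6$ | mixture |
|---|---|---|---|---|---|
| $\kappa_*$ | $2$ | $3/2$ | $1$ | $5/6$ | $3/4$ |
| $L_2$ rate | $n^{-2/5}$ | $n^{-3/8}$ | $n^{-1/3}$ | $n^{-5/16}$ | $n^{-3/10}$ |

Smoothness alone gives $n^{-1/5}$. For $s\ge6$, a network sized for $\kappa=2$ cannot do better than $n^{-1/6}$ in the worst case, up to logarithms. So the regression with fewer variables needs the larger network.

For $\mathcal P=\{(1,1),(2,3)\}$, both types have $\beta-p/2=1/2$, yet $\tau=1/4$. Here the least favorable mixtures use the trivariate node to modulate the phase of an oscillating link.

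## 5 Conclusion and further work

Omitting covariates can destroy the composition structure and slow estimation polynomially, but it preserves the threshold $\kappa>1/2$.

We have not determined the logarithmic factors, and (2.1) comes with no computational guarantee. Our networks are sparse, and we do not know whether unpenalized fully connected networks attain $\kappa_*$. We also do not know whether (2.1) attains the rate in Proposition 3.5, whose proof uses a different estimator.

## A Definitions and miscellaneous results

### A.1 Definitions

For $\beta>0$, let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The norm $\|g\|_{C^\beta}$ is the maximum of the supremum norms of the derivatives of order at most $\lfloor\beta\rfloor$ and the $(\beta-\lfloor\beta\rfloor)$-Hölder constants of those of order $\lfloor\beta\rfloor$. The $C^0$ norm is the supremum norm. Taylor polynomials of a $C^\beta$ function have degree $\lfloor\beta\rfloor$.

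A member of $\mathcal H(k,l,\mathcal P,C_{\mathcal H})$ is computed by a rooted tree. The leaves lie at depth $l$ and carry coordinates of $x\in\mathbb R^k$, with repetition allowed. Every other node has a type $(\beta,p)\in\mathcal P$. It applies some $g:\mathbb R^p\to\mathbb R$ with $\|g\|_{C^\beta}\le C_{\mathcal H}$ to the outputs of its $p$ children.

This is Definition A.5 of FWZ, with the customary bound on lower derivatives. The members are uniformly bounded and Lipschitz. Covering each node separately shows that, for fixed $k$, the entropy in the supremum norm on a cube is $O(\varepsilon^{-1/\kappa})$.

### A.2 Hölder calculus

We use two standard inequalities on cubes (Hörmander, 1976, Appendix A). For $\gamma>0$, and for $H$ bounded in $C^{\max(1,\gamma)}$,
$$\|f_1f_2\|_{C^\gamma}\lesssim\|f_1\|_{C^\gamma}\|f_2\|_\infty+\|f_1\|_\infty\|f_2\|_{C^\gamma},\qquad \|f\circ H\|_{C^\gamma}\lesssim\|f\|_{C^\gamma}.\tag{A.1}$$

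Let $\chi$ be a tensor B-spline with integer knots, of a fixed high order. For a node function $g$ of type $(\beta,p)$ and $0<a\le1$, put
$$g^a(t)=\sum_{\nu\in\mathbb Z^p}\chi(t/a-\nu)\,P_{a\nu}(t),$$
where $P_x$ is the Taylor polynomial of $g$ at $x$. Then $g^a$ is a polynomial on each cell of the grid $a\mathbb Z^p$, and
$$\|g-g^a\|_{C^\gamma}\lesssim a^{\beta-\gamma}\quad(0\le\gamma\le\beta),\qquad \|g^a\|_{C^\gamma}\lesssim1+a^{\beta-\gamma}\quad(0\le\gamma\le\beta+1).\tag{A.2}$$
Indeed, $g^a-P_x=\sum_\nu\chi(\cdot/a-\nu)(P_{a\nu}-P_x)$, so its derivatives of order $i$ at $x$ are $O(a^{\beta-i})$. The Hölder constants follow by treating distances above and below $a$ separately.

For a composition $h$ and an integer $k\ge0$, obtain $h^{(k)}$ by replacing each node function $g$ of type $(\beta,p)$ with $g^a$, where $a=2^{-\lceil k/p\rceil}$. All nodes are uniformly Lipschitz, so
$$\|h-h^{(k)}\|_\infty\lesssim2^{-k\kappa}.\tag{A.3}$$

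### A.3 An oracle inequality

The following is a form of complexity regularization (Barron, 1991).

**Lemma A.1.** Let $\mathcal G_k$, $k\ge1$, be classes of functions bounded by $M$. Suppose $\mathcal G_k$ has a $1/n$-net in the supremum norm of size at most $e^{k\Lambda}$, where $\Lambda\ge1$. Let $(\widehat k,\widehat g)$ minimize $\mathbb P_n\{Y-g(\widetilde Z)\}^2+\lambda k$ over $k$ and $g\in\mathcal G_k$. If $\lambda\ge C\Lambda/n$, then
$$\mathbb E\|\widehat g-\eta\|_{L_2}^2\lesssim\inf_{k,\ g\in\mathcal G_k}\{\|g-\eta\|_{L_2}^2+\lambda k\}.$$

*Proof.* By Hoeffding's lemma, $\xi=Y-\eta$ is sub-Gaussian given $\widetilde Z$, with variance proxy $v=1+M^2$. Put
$$L_g=(Y-g)^2-\xi^2=(g-\eta)^2-2\xi(g-\eta),\qquad t=1/(4v).$$
Since $g-\eta$ is bounded,
$$\mathbb Ee^{-tL_g}\le\mathbb Ee^{-t(g-\eta)^2/2}\le e^{-c\|g-\eta\|^2}.$$
Hence the variables $\exp\{cn\|g-\eta\|^2-tn\mathbb P_nL_g-2k\Lambda\}$, summed over $k$ and over the $k$th net, have mean at most $\sum_ke^{-k\Lambda}\le1$. By Jensen's inequality, the supremum of the exponents has nonpositive mean.

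Apply this to the net point nearest to $\widehat g$. For $\lambda\ge2\Lambda/(tn)$ it gives
$$c\,\mathbb E\|\widehat g-\eta\|^2\le t\,\mathbb E[\mathbb P_nL_{\widehat g}+\lambda\widehat k]+C/n .$$
Now use minimality and $\mathbb EL_g=\|g-\eta\|^2$. ∎

## B Supporting details and preliminary proofs

### B.1 Evaluating many compositions at once

Fix a large constant $R$, a power of two. A *table* is a continuous map $[-R,R]^p\to[-R,R]$, with $p\le D$, that is a polynomial of degree at most $R$ on each cell of a uniform dyadic grid. The nodes of $h^{(k)}$ are tables with $O(2^k)$ cells.

A *sum of size $N$* is a function $f=\sum_{i\le N}w_if_i$ on $\Omega$, with $|w_i|\le1$, that has two properties:

* each $f_i$ is a composition of tables, of depth at most $l$, whose leaves are affine maps $\Omega\to[-R,R]$;
* the *distinct* tables that occur have at most $N$ cells in total.

The next lemma adapts mass production in circuit complexity (Uhlig, 1974). Performing many lookups by sorting is a known device; see Holmgren and Rothblum (2024).

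**Lemma B.1.** Fix $c>0$. For every sum $f$ of size $N$ and every probability measure $P$ on $\Omega$, there is a network $g$ with $O(\log^3N)$ layers and $\widetilde O(N)$ nonzero parameters, all $O(1)$ in size, such that $\|T_Mg-T_Mf\|_{L_2(P)}\lesssim N^{-c}$.

*Proof. Step 1: a Boolean circuit.* By Markov's inequality for polynomials, each table is $O(N)$-Lipschitz. Its coefficients in the rescaled coordinates of a cell are bounded. Thus fixed-point arithmetic with $b=\lceil C\log_2N\rceil$ bits computes $f$ to accuracy $N^{-c}$, where we clip rounded arguments to $[-R,R]$.

Store each cell of each distinct table as one row, containing its coefficients. The computation has at most $l$ rounds. Each round makes $O(N)$ lookups and $O(N)$ polynomial evaluations. The address of a lookup is the name of a table followed by the leading bits of its arguments.

To perform one round of lookups, form one record per row, holding its address and content. Form one record per query, holding its address, its serial number and zero content. Sort all records by address, putting rows before queries in case of a tie. For $i=0,1,\dots,O(\log N)$, let each record take the bitwise OR of its content with that of the record $2^i$ places earlier, provided their addresses agree. Every query now holds its answer. Sorting by serial number returns the answers to fixed positions.

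Batcher's (1968) network sorts $O(N)$ records with $O(\log^2N)$ layers of comparators. Each comparator takes $O(b)$ gates. With schoolbook arithmetic and a binary tree for the final sum, the circuit has depth $O(\log^3N)$ and size $\widetilde O(N)$.

*Step 2: a ReLU network.* Let $\sigma$ be the ReLU function. On bits, AND is $\sigma(x+y-1)$ and NOT is $\sigma(1-x)$. Carrying values between layers multiplies the size by at most the depth. Multiplication by a power of two up to $N^C$ takes $O(\log N)$ doubling layers. So the circuit and the conversion of its output to a real number are implemented exactly.

It remains to extract the input bits. For a shift $\zeta\in[0,1)$ put $t_0=(z_i+1+\zeta)/4$. For $k\le b$ put
$$x_k=2^b(t_{k-1}-\tfrac12),\qquad b_k=\sigma(x_k+1)-\sigma(x_k),\qquad t_k=2t_{k-1}-b_k .$$
The $b_k$ are the binary digits of $t_0$ unless the fractional part of some $2^{k-1}t_0$ lies in $(\frac12-2^{-b},\frac12)$. For uniform $\zeta$, this happens in some coordinate with probability at most $4Db2^{-b}$. Fix a $\zeta$ for which the exceptional set has at most this $P$-measure. On that set the truncation bounds the error by $2M$. ∎

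### B.2 Low rank in the sparse model

Fix a typed tree. Attach to each leaf a linear form on $\mathbb R^{q}$ of bounded norm, where $q\le D$. Define classes $\mathcal G_v$ of functions on $\mathbb R^q$ as follows.

* At a leaf, $\mathcal G_v$ consists of its form plus an arbitrary constant.
* At a node of type $(\beta,p)$ with children $v_i$, it consists of all $g(h_1,\dots,h_p)$ with $h_i\in\mathcal G_{v_i}$. Here $g$ obeys all the bounds in $\|g\|_{C^\beta}\le C_{\mathcal H}$, except possibly the one on $\|g\|_\infty$.

Let $q_v$ be the dimension of the span of the forms below $v$. Call a class *$\theta$-narrow* if, for every $\delta\le1/2$, it lies within $\delta$ of a linear space of dimension $\widetilde O(\delta^{-1/\theta})$, uniformly on the unit ball.

**Lemma B.2.** If $\theta q_v\le\beta_v$ at every non-leaf node, then every $\mathcal G_v$ is $\theta$-narrow.

*Proof.* We need two closure properties.

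First, $\mathcal G_v$ is uniformly Lipschitz and closed under adding constants. It is also closed under $h\mapsto b^{-1}h(y_0+b\,\cdot)$ for $0<b\le1$. To see this, replace each node function $g$ by $b^{-1}g(b\,\cdot)$, which obeys the same bounds because $\beta\ge1$.

Second, the product of two uniformly bounded narrow classes is narrow. By telescoping, write a member of the first class as $\sum_{i\le k}f_i+O(2^{-k})$. Here $\|f_i\|_\infty\lesssim2^{-i}$, and $f_i$ lies in a fixed space of dimension $O(k^C2^{i/\theta})$. Decompose a member of the second class likewise. Their product is
$$\sum_{i+i'\le k}f_if'_{i'}+O(k2^{-k}),$$
and this sum lies in a fixed space of dimension $O(k^{C'}2^{k/\theta})$.

We now use induction on the tree. The class at a leaf lies in a two-dimensional space. Let $v$ have type $(\beta,p)$ and narrow children. Let $\mathcal R$ be the class of polynomials, of bounded degree and with bounded coefficients, in functions $\xi_i\in\mathcal G_{v_i}$ that vanish at $0$. By the second property, $\mathcal R$ is narrow.

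Write $h\in\mathcal G_v$ as $g\circ H$. The map $H$ depends only on the orthogonal projection of its argument onto a fixed space of dimension $q_v$, so we work in the unit ball of that space. Choose nested partitions of this ball, trivial at level $0$. At level $k$ there are $O(2^{kq_v})$ cells $Q$, each within distance $2^{-k}$ of a point $y_Q\in Q$.

Let $P_Q$ be the Taylor polynomial of $g$ at $H(y_Q)$, and put $f_k=P_Q\circ H$ on $Q$. Then $\|h-f_k\|_\infty\lesssim2^{-k\beta}$. If $Q'$ is the parent of $Q$, the polynomial
$$t\mapsto2^{k\beta}(P_Q-P_{Q'})\big(H(y_Q)+2^{-k}t\big)$$
is bounded on the unit ball, so its coefficients are bounded. At level $0$ take $P_{Q'}$ and $f_{-1}$ to be the constant $h(0)$.

Substitute $t=2^k\{H(y_Q+2^{-k}\,\cdot)-H(y_Q)\}$. By the first property,
$$(f_k-f_{k-1})(y)=2^{-k\beta}R_Q\big(2^k(y-y_Q)\big)\quad\text{on }Q,\qquad\text{with }R_Q\in\mathcal R .$$
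For each $k$ with $\delta2^{k\beta}\le1/2$, approximate every $R_Q$ to accuracy $\delta2^{k\beta}$. The total error is $O(\delta\log(1/\delta))$. The approximant lies in a space that does not depend on $h$, of dimension at most
$$1+\sum_k2^{kq_v}\,\widetilde O\big((\delta2^{k\beta})^{-1/\theta}\big)=\widetilde O(\delta^{-1/\theta}),$$
because $q_v\le\beta/\theta$. Adjusting $\delta$ by a logarithmic factor finishes the proof. ∎

The next lemma is a Hilbert space form of the thinning argument of Matoušek (1996) and Siegel (2023).

**Lemma B.3.** Let finitely many vectors $x_i$ of a Hilbert space lie within $\delta$ of a subspace $V$ of dimension at most $N$, where $N\ge1$. Every convex combination of them is within $C\delta/\sqrt N$ of a convex combination of at most $8(N+1)$ of them.

*Proof.* Suppose the combination has $K\ge8(N+1)$ positive weights $w_i$. Let $I$ index the $m=\lceil K/2\rceil$ smallest. Each of these is at most $2/K$. Let $x_i^\perp$ be the component of $x_i$ orthogonal to $V$, and define
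$$S\chi=\sum_{i\in I}\chi_iw_ix_i^\perp,\qquad\chi\in\mathbb R^I .$$
Then $\|S\|_{\rm HS}^2\le4\delta^2/K$. At most $m/4$ squared singular values of $S$ exceed $4\|S\|^2_{\rm HS}/m$.

Let $E$ consist of the $\chi$ that are orthogonal to the corresponding right singular vectors and satisfy
$$\sum_{i\in I}\chi_iw_i=0,\qquad\sum_{i\in I}\chi_iw_i(x_i-x_i^\perp)=0 .$$
Its dimension is at least $m-m/4-(N+1)\ge m/2$. On $E\cap[-1,1]^I$ we have $\|S\chi\|\le4\delta/\sqrt K$.

A vertex $\chi$ of this polytope has at least $m/2$ coordinates equal to $\pm1$. After changing its sign if necessary, at least $m/4\ge K/8$ of them equal $-1$. Replace $w_i$ by $(1+\chi_i)w_i$ for $i\in I$. This gives a convex combination with at most $7K/8$ terms, at distance at most $4\delta/\sqrt K$. Repeat the step. The errors are bounded by a geometric series with sum $O(\delta/\sqrt N)$. ∎

### B.3 Approximation in a Hölder norm

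The following lemma explains the number $\tau$: with $N$ coefficients, a composition can be approximated at the Monte Carlo rate $N^{-1/2}$ in $C^\tau$. The proof uses the Hölder continuity of composition operators, a phenomenon studied by de la Llave and Obaya (1999).

**Lemma B.4.** If $\kappa>1/2$ and $h\in\mathcal H(D,l,\mathcal P,C_{\mathcal H})$, then $\|h-h^{(k)}\|_{C^\tau(\Omega)}\lesssim2^{-k/2}$.

*Proof.* Every $\beta$ is at least $\max(1,\tau)$. By (A.1) and (A.2), all subcompositions of $h$ and $h^{(k)}$ are therefore bounded in $C^{\max(1,\tau)}$.

We use induction from the leaves. Write $h=g\circ H$ and $h^{(k)}=g^a\circ H'$, where $g$ has type $(\beta,p)$. Put $b=2^{-k\kappa}$. By (A.3) and the induction hypothesis,
$$\|H-H'\|_\infty\lesssim b,\qquad\|H-H'\|_{C^\tau}\lesssim2^{-k/2}.$$
Decompose
$$h-h^{(k)}=(g-g^a)\circ H'+(g-g^b)\circ H-(g-g^b)\circ H'+(H-H')\cdot\int_0^1\nabla g^b\big(H'+t(H-H')\big)\,dt .$$
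By (A.1) and (A.2), the first three terms have $C^\tau$ norm $O(a^{\beta-\tau}+b^{\beta-\tau})$. The integral is bounded and has $C^\tau$ norm $O(1+b^{\beta-\tau-1})$. So the last term has norm $O(2^{-k/2}+b+b^{\beta-\tau})$.

Each of these quantities is $O(2^{-k/2})$, because $\beta-\tau\ge p/2$, $\beta-\tau\ge1/(2\kappa)$ and $\kappa>1/2$. ∎

## C Proofs of the main results

### C.1 Proof of Theorem 3.1

We may take $N=2^K$. By Lemma B.1, it suffices to find a sum of size $\widetilde O(N)$ within $\widetilde O(N^{-\kappa_*})$ of $m_0$ in $L_2(P)$.

**Sparse model.** The function $h_u(z)$ is Lipschitz in $z$ and in the active coordinates of $u$. By rounding, we may therefore assume that $P$ and the law of $U$ have finite support.

If $D\le s$, regard $h_u(z)$ as a function of $z$, with $u$ entering the constants at the leaves. If $s<D$, regard it as a function of the active coordinates of $u$, with $z$ entering the constants. Rescale so that the cube fits in the unit ball. In either case, a node of type $(\beta,p)$ has $q_v\le\min\{D,s,p\bar p^{\,l-1}\}$. So Lemma B.2 applies with $\theta=\theta_s$.

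It follows that the matrix $(h_u(z))_{z,u}$ is entrywise within $\widetilde O(N^{-\theta_s})$ of a matrix of rank at most $N$. Apply Lemma B.3 to its columns in $L_2(P)$. This gives $O(N)$ points $u_i$ and convex weights $w_i$ such that
$$\Big\|m_0-\sum_iw_ih_{u_i}\Big\|_{L_2(P)}=\widetilde O(N^{-1/2-\theta_s}).\tag{C.1}$$
Now replace $m^*$ by $(m^*)^{(K)}$. By (A.3), this costs $O(N^{-\kappa})$. All the summands use the same tables, which have $O(N)$ cells in total. The result is a sum of size $O(N)$.

**Mixture model.** The composition model is totally bounded on $\Omega$. We may therefore assume that $m_0=\mathbb Eh$ for a random composition $h$ with finitely many values.

Put $\Delta_k=h^{(k)}-h^{(k-1)}$, with $h^{(-1)}=0$. For $0\le k\le K$, let $\bar\Delta_k$ be the average of $2^{K-k}$ independent copies of $\Delta_k$, drawn independently for each $k$. Put
$$\phi=\sum_{k=0}^K(\mathbb E\Delta_k-\bar\Delta_k).$$
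By (A.3), $\phi$ is uniformly bounded and
$$m_0=\sum_{k=0}^K\bar\Delta_k+\phi+O(N^{-\kappa}).\tag{C.2}$$
The first term on the right is a sum of size $O(\sum_k2^{K-k}2^k)=\widetilde O(N)$.

If $\kappa\le1/2$, then
$$\mathbb E\|\phi\|_{L_2(P)}^2\lesssim\sum_{k=0}^K2^{k-K}2^{-2k\kappa}\le(K+1)N^{-2\kappa}.$$
For a suitable realization we can simply drop $\phi$.

If $\kappa>1/2$, let $\Pi$ be continuous piecewise polynomial interpolation, of a fixed degree exceeding $\tau$, on a uniform dyadic grid of $\Omega$ with $\asymp N$ cells. This operator is linear and bounded in the supremum norm. It satisfies $\|f-\Pi f\|_\infty\lesssim N^{-\tau/D}\|f\|_{C^\tau}$. Lemma B.4 gives $\|\Delta_k\|_{C^\tau}\lesssim2^{-k/2}$, so
$$\mathbb E\|\phi-\Pi\phi\|^2_{L_2(P)}\lesssim\sum_{k=0}^K2^{k-K}\,2^{-k}N^{-2\tau/D}=(K+1)N^{-1-2\tau/D}.$$
Fix a realization that satisfies this bound, and replace $\phi$ in (C.2) by $\Pi\phi$. After rescaling its argument, $\Pi\phi$ is a single table with $O(N)$ cells. ∎

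### C.2 Proof of Theorem 3.2

Let $\mathcal G_k$ consist of the networks in $\mathcal F_n$ with $\|g\|_0<k$. There are at most $n^{Ck}$ choices of depth and nonzero positions. On the range of $\widetilde Z$, the output is $n^{C\log^4n}$-Lipschitz in the parameters. Hence Lemma A.1 applies for large $n$, with $\Lambda=C\log^5n$.

Let $Z'$ be $(\Gamma\widetilde F,X_j)$ clipped coordinatewise to $\Omega$. It is computed from $\widetilde Z$ by a network of constant size, and $\mathbb E\|Z'-Z\|^2\le\delta_{\rm f}^2$. Since $m_0$ is Lipschitz,
$$\|m_0(Z')-\eta(\widetilde Z)\|_{L_2}\lesssim\delta_{\rm f}.\tag{C.3}$$
Apply Theorem 3.1 with $P$ the law of $Z'$ and $N\asymp n^{1/(2\kappa_*+1)}$. For large $n$, the resulting function of $\widetilde Z$ lies in $\mathcal F_n$. Lemma A.1 gives
$$\mathbb E\|\widehat g-\eta\|^2\le\widetilde O(N^{-2\kappa_*}+N/n)+C\delta_{\rm f}^2 .$$
Assumption 2.3 lets us replace $\eta(\widetilde Z)$ by $m_0(Z)$. ∎

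### C.3 Proof of Theorem 3.3

Norms and complex inner products refer to the uniform law on $\Omega$. Call $(e_k)$ a *Bessel system* if $\sum_k|\langle f,e_k\rangle|^2\lesssim\|f\|^2$ for all $f$. By duality, this is equivalent to $\|\sum_ka_ke_k\|^2\lesssim\sum_k|a_k|^2$ for all $(a_k)$. We use the following variant of Assouad's lemma.

**Lemma C.1.** For $\omega\in\{\pm1\}^N$, let $Y=h_I^\omega(Z)+\epsilon^*$. Here $I$ is independent and uniform on $\{1,\dots,J\}$, and the $h_i^\omega$ are uniformly bounded. Let $(e_k)_{k\le N}$ be a Bessel system. Suppose that flipping $\omega_k$ changes just one $h_i^\omega$, by a function $f$ with $\|f\|\lesssim\rho\lesssim|\langle f,e_k\rangle|$. If $\rho/J\asymp n^{-1/2}$, then the minimax mean squared error for $m_\omega=J^{-1}\sum_ih_i^\omega$ is at least $cN/n$.

*Proof.* Let $\varphi$ be the standard normal density. The conditional density of $Y$ is at least $\varphi(|y|+C)$. A flip changes it by at most $J^{-1}|f(z)|\sup_{|t|\le C}|\varphi'(y-t)|$. So the $\chi^2$ divergence for one observation is $O(\rho^2/J^2)=O(1/n)$.

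The Kullback–Leibler divergence between the two samples is therefore bounded. Their laws have overlap at least $\frac12e^{-\rm KL}\ge c$ (Tsybakov, 2009, Lemma 2.6). The flip moves $\langle m_\omega,e_k\rangle$ by at least $c\rho/J$. Hence, for any estimator, $\mathbb E_\omega|\langle\widehat m-m_\omega,e_k\rangle|^2$ is at least $c/n$ on average over $\omega$. Sum over $k$ and use the Bessel inequality. ∎

We give four families, each indexed by a small scale $\lambda$. In each, $\rho/J\asymp N^{-1/2-\kappa'}$ for some $\kappa'$. Choosing $\lambda$ so that $N\asymp n^{1/(2\kappa'+1)}$ then gives the lower bound $cn^{-2\kappa'/(2\kappa'+1)}$.

A node of any type can compute a small multiple of any fixed smooth function on a given cube. In particular it can copy, add or square its inputs. The small factors are undone inside the root function, whose amplitude constant $c$ is then chosen small enough.

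**Family 1: bumps (both models).** Let $\beta/p=\kappa$, and let $\Psi\ne0$ be smooth with compact support in $(0,1)^p$. Take $J=1$ and
$$h=c\lambda^\beta\sum_\nu\omega_\nu\Psi\big((z_1,\dots,z_p)/\lambda-\nu\big),$$
where $\nu$ runs over the grid cells inside $[-1,1]^p$. Let the $e_\nu$ be the normalized bumps. Then $N\asymp\lambda^{-p}$ and $\rho=\lambda^{\beta+p/2}$, so $\kappa'=\kappa$.

**Family 2: a chirp (sparse model).** Fix $(\beta,p)\in\mathcal P$ and put $q=\min\{D,s,p\bar p^{\,l-1}\}$. Let $z'=(z_1,\dots,z_q)$, and let $q$ omitted covariates be $x=z'+u$. Put
$$m^*=G(\|x\|^2),\qquad G(t)=c\lambda^\beta\cos\{\pi t/(2\lambda)\}.$$
A root of type $(\beta,p)$ above nodes of arity $\bar p$ has $p\bar p^{\,l-1}\ge q$ leaves. Such a tree computes $G(\|x\|^2)$ on the relevant cube whenever $\|G\|_{C^\beta}$ is small enough.

For $k\in\mathbb Z^q$ with $\|\lambda k\|_\infty\le1/2$, the section at $u=\lambda k$ is $c\lambda^\beta\cos\phi_k$, where
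$$\phi_k(z)=\pi\|z'+\lambda k\|^2/(2\lambda).$$
The difference $\phi_k-\phi_{k'}$ equals $\pi(k-k')\cdot z'$ plus a constant. So the functions $e^{i\phi_k}$ are orthonormal. Moreover, $\int e^{i(\phi_k+\phi_{k'})}$ is a product of Fresnel integrals, and is $O(\lambda^{1/2})$ uniformly in $k$ and $k'$.

Form $N\asymp\lambda^{-q}$ disjoint pairs $(k,k')$. Let $\omega$ select one point of each pair, and let $U$ be uniform on the corresponding $J=N$ points of $\lambda\mathbb Z^q$. A flip gives $f=\pm c\lambda^\beta(\cos\phi_k-\cos\phi_{k'})$, and
$$|\langle f,e^{i\phi_k}\rangle|=c\lambda^\beta\{\tfrac12+O(\lambda^{1/2})\}.$$
Thus $\rho=\lambda^\beta$ and $\rho/J\asymp\lambda^{\beta+q}$, so $\kappa'=1/2+\beta/q$.

To center $U$, subtract its mean and translate $m^*$ accordingly. This leaves the law of $(Z,Y)$ unchanged. Families 1 and 2 prove the theorem for the sparse model.

In the remaining two families, $A=0$ and a single centered omitted covariate encodes $I$.

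**Family 3: varying profiles (mixture model).** This extends the nearly orthogonal ridge functions of Makovoz (1996) and Siegel and Xu (2024). Fix $(\beta,p)\in\mathcal P$ and split $z=(z',z'')\in\mathbb R^p\times\mathbb R^{D-p}$. Index the sections by $\gamma\in\lambda\mathbb Z^{D-p}$ with $\|\gamma\|_1\le1/2$, so that $J\asymp\lambda^{p-D}$. With $\Psi$ as in Family 1, put
$$t_\gamma(z)=(z_1+\gamma\cdot z'',z_2,\dots,z_p),\qquad e_{\gamma\nu}=\lambda^{-p/2}(\partial_1^D\Psi)(t_\gamma/\lambda-\nu),$$
$$h_\gamma=c\lambda^{\beta+p/2}\sum_\nu\omega_{\gamma\nu}e_{\gamma\nu}.$$
Here $\nu$ runs over the cells $\lambda(\nu+[0,1]^p)$ inside $[-\frac12,\frac12]^p$. Each $h_\gamma$ is a node of type $(\beta,p)$ applied to linear forms. The lower nodes can compute these forms because $\bar p^{\,l-1}\ge D$. The norm $\|e_{\gamma\nu}\|$ is a positive constant.

To check the Bessel property, put $G_\gamma(t)=\lambda^{-p/2}\sum_\nu a_{\gamma\nu}\Psi(t/\lambda-\nu)$. The Fourier transform of $\sum a_{\gamma\nu}e_{\gamma\nu}$ in $z'\in\mathbb R^p$ is
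$$(i\lambda\xi_1)^D\sum_\gamma\widehat G_\gamma(\xi)\,e^{i\xi_1\gamma\cdot z''}.$$
The sum has period $2\pi/|\lambda\xi_1|$ in each coordinate of $z''$. Cover $[-1,1]$ by whole periods and apply Parseval's identity. The squared modulus of the display then has integral over $z''$ at most
$$|\lambda\xi_1|^{2D}\Big(2+\frac{2\pi}{|\lambda\xi_1|}\Big)^{D-p}\sum_\gamma|\widehat G_\gamma(\xi)|^2\lesssim(1+|\lambda\xi_1|^{2D})\sum_\gamma|\widehat G_\gamma(\xi)|^2 .$$
Integrating in $\xi$ and using the disjoint supports of the bumps gives
$$\Big\|\sum a_{\gamma\nu}e_{\gamma\nu}\Big\|^2\lesssim\sum_\gamma\Big(\|G_\gamma\|_{L_2(\mathbb R^p)}^2+\|\lambda^D\partial_1^DG_\gamma\|_{L_2(\mathbb R^p)}^2\Big)\lesssim\sum|a_{\gamma\nu}|^2 .$$
We have $N\asymp\lambda^{-D}$, $\rho=\lambda^{\beta+p/2}$ and $\rho/J\asymp\lambda^{D+\beta-p/2}$. Hence $\kappa'=1/2+(\beta-p/2)/D$.

**Family 4: varying phases (mixture model).** Fix $(\beta,p)$ and $(\beta_0,p_0)$ in $\mathcal P$, with $\beta_0/p_0=\kappa$. Put $a=\lambda^{1/\beta_0}\ge\lambda$, and split $z=(z',z'')\in\mathbb R^{p_0}\times\mathbb R^{D-p_0}$. Let $\Psi\ne0$ be smooth with compact support in $(0,1)^{p_0}$ and values in $[0,1]$.

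Index the sections by $\gamma=(2\pi k'/a,\pi k'')$. The integer vector $k'$ has entries in $[K_0,2K_0a/\lambda]$ for a large constant $K_0$, and the integer vector $k''$ has entries in $[1,1/\lambda]$. Thus $J\asymp a^{p_0}\lambda^{-D}$. Put
$$h_\gamma(z)=c\lambda^\beta\cos\Big\{\gamma\cdot z+\sum_\nu\omega_{\gamma\nu}\Psi(z'/a-\nu)\Big\},$$
where $\nu$ runs over the cells $Q_\nu=a(\nu+[0,1]^{p_0})$ inside $[-1,1]^{p_0}$.

This is the function $c\lambda^\beta\cos(\cdot/\lambda)$ applied to a sum of $D+1$ terms. The terms are the $\lambda\gamma_iz_i$, which have bounded coefficients, and $a^{\beta_0}\sum_\nu\omega_{\gamma\nu}\Psi(z'/a-\nu)$, which is bounded in $C^{\beta_0}$. The bottom layer of the tree computes these terms. The next $l-2$ layers can add them because $\bar p^{\,l-2}>D$. So $h_\gamma$ lies in the model.

The functions $e_{\gamma\nu}=a^{-p_0/2}\,1\{z'\in Q_\nu\}\,e^{i\gamma\cdot z}$ are orthogonal and have constant norm. A flip gives
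$$f=\pm2c\lambda^\beta\sin(\gamma\cdot z)\sin\Psi(z'/a-\nu).$$
With $\rho=\lambda^\beta a^{p_0/2}$ we have $\|f\|\lesssim\rho$ and
$$|\langle f,e_{\gamma\nu}\rangle|\ge c\,2^{-p_0}\rho\,\Big\{\int\sin\Psi(t)\,dt-\Big|\int\sin\Psi(t)\,e^{-4\pi ik'\cdot t}\,dt\Big|\Big\}\gtrsim\rho .$$
The last step holds for large $K_0$ by the Riemann–Lebesgue lemma.

Here $N\asymp Ja^{-p_0}\asymp\lambda^{-D}$ and $\rho/J\asymp\lambda^{D+\beta-1/(2\kappa)}$. Hence $\kappa'=1/2+\{\beta-1/(2\kappa)\}/D$.

For the mixture model, Family 1 suffices if $\kappa\le1/2$. Otherwise the smallest $\kappa'$ in Families 1, 3 and 4 is $\kappa_{\rm mix}$. ∎

### C.4 Proofs of Corollary 3.4 and Proposition 3.5

*Proof of Corollary 3.4.* (a) The upper bound follows from Theorem 3.1 by counting networks as in Section C.2. Conversely, take an $\varepsilon$-net of size $e^V$, truncated at $M$. By Lemma A.1, least squares over this net has risk at most $C\{\varepsilon^2+(V+1)/n\}$. Choose $n$ to be a small multiple of $\varepsilon^{-2-1/\kappa_*}$, so that the bound in Theorem 3.3 exceeds $2C\varepsilon^2$. Then $V+1\gtrsim n\varepsilon^2\asymp\varepsilon^{-1/\kappa_*}$.

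(b) Such a class has an $L_2$ net of radius $1/n$ whose size has logarithm $\widetilde O(n^{1/(2\kappa+1)})$. If it approximates every $m_0$ within $\varepsilon$, then (a) gives $(\varepsilon+1/n)^{-1/\kappa_*}=\widetilde O(n^{1/(2\kappa+1)})$. The pseudo-dimension bound for the networks of FWZ is in the proof of their Theorem 3.1.

(c) Take Family 2 for a type that attains $\theta_s$, and consider the bilinear map
$$T(G,\mu)(z)=\int G(\|z'+u\|^2)\,d\mu(u).$$
Let $G$ range over a small closed ball of $C^\beta(\mathbb R)$, with locally uniform convergence. Let $\mu$ range over the probability measures on $[-\frac12,\frac12]^q$, with weak convergence. Both sets are convex, compact and metrizable, and $T$ is continuous into $C(\Omega)$. The range of $T$ consists of working regressions and contains Family 2. By the argument in (a), its entropy is at least $c\varepsilon^{-1/\kappa_s}$.

The composition models of index greater than $\kappa_s$ are covered by countably many closed sets $\mathcal H_i\subset C(\Omega)$, of entropy $O(\varepsilon^{-1/\kappa^{(i)}})$ with $\kappa^{(i)}>\kappa_s$. To obtain them, use rational smoothness indices and integer radii, and take closures.

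Suppose these sets cover the range of $T$. By Baire's theorem, $T$ maps a neighborhood of some $(G_0,\mu_0)$ into a single $\mathcal H_i$. Put $G_t=(1-t)G_0+tG$ and $\mu_t=(1-t)\mu_0+t\mu$. For a fixed small $t>0$, the pair $(G_t,\mu_t)$ lies in that neighborhood for every $(G,\mu)$. Moreover,
$$t^2T(G,\mu)=T(G_t,\mu_t)-(1-t)\{T(G_t,\mu_0)+T(G_0,\mu_t)\}+(1-t)^2T(G_0,\mu_0).$$
So the whole range has entropy $O(\varepsilon^{-1/\kappa^{(i)}})$, a contradiction. ∎

*Proof of Proposition 3.5.* The lower bound is Theorem 3.3 with $s=w$.

For the upper bound, replace the laws of the blocks one at a time. Their number is bounded by the number of leaves. At each step, average $h_u(z)$ over the current laws of the other blocks. Those blocks enter only the constants at the leaves in Lemma B.2. Averaging functions that lie within $\delta$ of a linear space keeps them within $\delta$ of it. So the proof of (C.1) replaces the law of the current block by one with $O(N)$ atoms, at a cost of $\widetilde O(N^{-1/2-\theta_w})$.

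Finally, replace $m^*$, as a function of its active variables, by a point of an $N^{-\kappa}$-net. Round the atoms, their weights and the active rows of $A$ to $O(\log N)$ bits. This gives a fixed class of $e^{O(N\log N)}$ functions that approximates every $m_0$ within $\widetilde O(N^{-\kappa_w})$. Truncate it at $M$ and apply Lemma A.1 with $N\asymp n^{1/(2\kappa_w+1)}$. ∎

### C.5 Proof of Proposition 3.6

Put $g_0(\widetilde Z)=m_0(Z')$, $v=\widehat g-g_0$ and $\xi=Y-\eta$. Under the null hypothesis $\mathcal Dg_0=0$, so $\mathcal D\widehat g=\mathcal Dv$, which is bounded. By Theorem 3.2, (3.1) and (C.3), we have $\|v\|_{L_2}=o_P(n^{-1/4})$.

The summand of $S_t$ differs from $\alpha\xi$ by
$$\mathcal Dv-\widehat\alpha v+O\{(\mathcal Dv)^2\}+\widehat\alpha(\eta-g_0)+(\widehat\alpha-\alpha)\xi .$$
Given the first sample, this difference has variance $o_P(1)$ and mean
$$\mathbb E[(\alpha-\widehat\alpha)v]+O(\|v\|_{L_2}^2+\delta_{\rm f})=o_P(n^{-1/2}).$$
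Hence $\sqrt n\,S_t=\sqrt n\,\mathbb P_n'[\alpha\xi]+o_P(1)$.

The variable $\alpha\xi$ is centered, with bounded fourth moment and variance at least $c$. So Lyapunov's central limit theorem applies. Finally, $\widehat\alpha(Y-\widehat g)-\alpha\xi$ has conditional second moment $o_P(1)$, which gives $\widehat\sigma^2=\mathbb E[\alpha^2\xi^2]+o_P(1)$. Slutsky's lemma completes the proof. ∎
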